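# The optimal convergence rate of patch approximation with an interactive step

Claude

*Autonomous unpublished manuscript*

In this article we determine how much an interactive step can accelerate the approximation of Pareto fronts of multiobjective mixed-integer convex problems. We consider $q$ bounded convex patches, a fixed number $d$ of objectives, and deterministic algorithms that solve $n$ convex scalarizations. An idealized decision maker inspects the inner and outer approximation and sets the tightest objective bounds that retain every possible improvement. The underlying value function has bounded trade-offs and grows with a known order $\gamma\ge1$ around its minimizer on the front. If the constant in these two conditions is not too restrictive, the optimal worst-case error in the restricted region after one interactive step is of order
$$(q/n)^{\alpha/(d-1)},\qquad \alpha=\min\{3+2/\gamma,\ 2+2/(\gamma-1)\}.$$
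For quadratic growth this gives $\alpha=4$. The exponent is $2$ without interaction, and $3$ if two or more patches are approximated independently before the step. For $\gamma\ge2$, neither further steps nor complete knowledge of the value function improves the order. For $\gamma<2$, further steps do.

## 1 Introduction

A multiobjective mixed-integer convex (MOMIC) optimization problem has the form
$$\min\ (f_1(x),\dots,f_d(x))\quad\text{s.t. } x\in\mathcal X_C\times\mathcal X_I,$$
with convex objectives, a convex set $\mathcal X_C$ and a finite set $\mathcal X_I$ of $q$ integer assignments. Each assignment leaves a continuous convex problem, whose Pareto front is called a *patch*.

Lammel et al. (2023) enclose every patch between two polyhedra, which they refine by Sandwiching. Their Theorems 4.2 and 4.3 bound the error after $n$ iterations by $O(n^{-1/(d-1)})$ in general and by $O(n^{-2/(d-1)})$ for smooth patches. Their algorithm also contains one interactive step. The decision maker navigates a coarse approximation and places upper bounds on the objectives, called *restrictors*. Only the region below the restrictors is refined afterwards. This step plays no part in their convergence analysis.

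Without interaction, the order $n^{-2/(d-1)}$ cannot be improved. It is the optimal order for the polyhedral approximation of convex bodies, see Dudley (1974) and Bronshteyn and Ivanov (1975). Rote (1992) showed that Sandwiching attains it in the plane. Adaptive methods in higher dimensions are analysed in Lotov et al. (2004) and Lammel and Küfer (2023).

Navigation with restrictors is described in Monz et al. (2008) and, for patches, in Collicott et al. (2021). Modelling the decision maker by an implicit value function goes back at least to Geoffrion et al. (1972). We are not aware of earlier convergence rates that account for the restrictors.

In this article, we find the optimal rates in the model of section 2. The value function has bounded trade-offs and growth of order $\gamma$, and the lower bounds require the constant $\kappa$ in these conditions to be small enough. For $n\ge q$, the best worst-case error of a deterministic algorithm is $(q/n)^{\alpha/(d-1)}$, up to factors independent of $n$ and $q$, with the following exponents. We read $2/0$ as $\infty$.

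| Interaction | $\alpha$ | $\alpha$ for $\gamma=2$ |
|---|---|---|
| none | $2$ | $2$ |
| one step, patches treated independently before it ($q\ge2$) | $2+2/\gamma$ | $3$ |
| one step | $\min\{3+2/\gamma,\ 2+2/(\gamma-1)\}$ | $4$ |
| any number of steps ($\gamma>1$) | $2+2/(\gamma-1)$ | $4$ |

The first row is the classical order and is included for comparison. No row assumes smoothness. Quadratic growth is the generic case (section 2.2), so the table supports the choice of a single interactive step in Lammel et al. (2023). It also shows that an initial approximation computed patch by patch, as theirs is, cannot use this step optimally.

The reason is that refinement is expensive where some patch is strongly curved. The restrictors must therefore be tight in such a place, which requires *all* patches to be accurate there, including the flat ones. Our algorithm achieves this with one subdivision that is driven by the total curvature of the patches.

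Two of our tools are adapted from work of Arya, da Fonseca and Mount. Arya et al. (2018) subdivide space until a known convex body is cheap to approximate in each cell. Arya et al. (2023) count caps by pairing them with dual caps and using the Mahler volume. In our setting the patches are unknown, and only one region, chosen later by the decision maker, is approximated finely. The lower bounds use hidden perturbations in the manner of Nemirovski and Yudin (1983). The example for arbitrarily many steps is a form of the cluster problem of Du and Kearfott (1994).

## 2 Modelling the Sandwich approximation and the interactive step

Let $d\ge2$, $m=d-1$, $e=(1,\dots,1)$ and $Z=[0,1]^d$. We write $|\cdot|$ for the Euclidean norm and for $m$-dimensional volume. Balls $B(a,r)$ are closed. The positive constants $c,C$ may change from line to line. They depend only on $d$ and on the parameters $\gamma,\kappa$ introduced below.

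### 2.1 Inner and outer approximations

After scaling the objectives, we represent patch $p$ by a nonempty compact convex set $P_p\subset Z$, for example the vectors in $Z$ that are attained or dominated in the patch problem. Every such family arises from a MOMIC problem: take $\mathcal X_C=P_1\times\dots\times P_q$, let $b$ range over the unit vectors of $\mathbb Z^q$, and set $f_i=\max_p\,(x_i^p-2(1-b_p))$. The Pareto front $\mathcal N$ is the nondominated set of $\bigcup_pP_p$.

A *scalarization* minimizes a convex, componentwise nondecreasing function $s:\mathbb R^d\to\mathbb R$ over one set $P_p$. Its *answer* is a minimizer $z$ together with a certificate of optimality, that is, a vector $w\in\partial s(z)$ such that $z$ minimizes $w^Tz'$ over $z'\in P_p$. Weighted sums and Chebyshev problems are examples. We count only scalarizations, and an algorithm must work for every valid choice of answers.

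The inner approximation $I_p$ is the convex hull of the points returned for patch $p$, extended by $\mathbb R^d_\ge$. The outer approximation $O_p$ is the intersection of $\mathbb R^d_\ge$ with the returned half-spaces $\{z':w^Tz'\ge w^Tz\}$. We set
$$\mathbf I=Z\cap\bigcup_pI_p,\qquad \mathbf O=Z\cap\bigcup_pO_p .$$

Let $\pi$ be the orthogonal projection onto $H=e^\perp\cong\mathbb R^m$. We write objective vectors as $z=x+ye$ with $x=\pi z$. The sets $O_p$, $P_p+\mathbb R^d_\ge$ and $I_p$ are the epigraphs of convex 1-Lipschitz functions
$$\underline\phi_p\le\phi_p\le\overline\phi_p\quad\text{on } H.$$
The *gaps* are $g_p=\overline\phi_p-\underline\phi_p$ and $g=\max_pg_p$. They never increase. Our algorithms start with one weighted sum on each patch, after which $g\le1$. For $o\in\mathbf O$, the componentwise minimum of $o+g(\pi o)e$ and $e$ is a point $z$ with
$$z\in\mathbf I,\qquad o\le z\le o+g(\pi o)e. \tag{2.1}$$

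### 2.2 Modelling the decision maker

The decision maker wishes to minimize a value function $U:Z\to\mathbb R$, which the algorithm does not know. For known parameters $\gamma\ge1$ and $0<\kappa\le1$ we assume:

**(V1)** *Bounded trade-offs:* $\kappa|z'-z|\le U(z')-U(z)\le\kappa^{-1}|z'-z|$ whenever $z\le z'$.

**(V2)** *Growth:* there is a $z^*\in\mathcal N$ with $U(z)\ge U(z^*)+\kappa|z-z^*|^\gamma$ for all $z\in\mathcal N$.

Comparing two points with their componentwise maximum shows that $U$ is $\kappa^{-1}$-Lipschitz. Every $z\in\mathbf I$ satisfies $z\ge z'$ for some $z'\in\mathcal N$. Hence (V1) and (V2) give
$$U(z)\ge U(z^*)+c|z-z^*|^\gamma\qquad\text{for all }z\in\mathbf I. \tag{2.2}$$

Quadratic growth is generic, by the following well-known argument. The function $h(v)=\min\{U(z)+v^Tz:z\in\bigcup_pP_p\}$ is concave and Lipschitz. By Alexandrov's theorem, for almost every $v$ there are a minimizer $z^*$ and a number $T$ with $h(v+t)\ge h(v)+t^Tz^*-T|t|^2$ for all $t$. The choice $t=(z^*-z)/(2T)$ shows that $U(z)+v^Tz$ grows quadratically around $z^*$, with a constant depending on $v$.

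In an *interactive step*, the decision maker is shown $\mathbf I$ and $\mathbf O$. The points that might still match or improve on the best point found form the set
$$\mathcal C=\{o\in\mathbf O:\ U(o)\le\min\nolimits_{\mathbf I}U\},$$
which contains $z^*$. The decision maker returns the tightest restrictors that keep these points,
$$u_i=\max_{o\in\mathcal C}o_i,\qquad i=1,\dots,d.$$
The algorithm learns only $u$. The *restricted region* is $\mathcal R=\{o\in\mathbf O:o\le u\}$, where $u$ is the most recent restrictor vector and $u=e$ before any interaction.

### 2.3 Measuring the approximation quality

The *error* $E$ is the epsilon indicator on the restricted region. It is the least $\epsilon\ge0$ such that every $o\in\mathcal R$ has a $z\in\mathbf I$ with $z\le o+\epsilon e$. By (2.1), $E\le\max_{\pi\mathcal R}g$.

The *loss* is $L=\min_{\mathbf I}U-U(z^*)$. Since $z^*\in\mathcal R$, we have $L\le CE$. A lower bound on the loss is thus stronger than one on the error.

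With one interactive step, an algorithm has a first stage before the step and a second stage after it. We call the first stage *patchwise* if a common rule chooses the next scalarization on a patch from the earlier answers on that patch alone. The rule may depend on $n$ and $q$. The choice of the next patch and the moment of stopping are unrestricted. The initial approximation of Lammel et al. (2023) is patchwise. It remains so if it is extended by Sandwiching iterations on the patch of worst quality.

## 3 An interactive patch approximation algorithm

We first introduce a measure of curvature that can be estimated from the inner approximations. We then show that it bounds the cost of Sandwiching over a cube, and we bound the size of the restricted region. Finally, we combine these elements into the algorithm.

### 3.1 Measuring the curvature of the patches

For a convex function $\phi$ on $H$, let $\operatorname{prox}_\phi(\eta)$ be the minimizer of $\phi(x)+\frac12|x-\eta|^2$. This map is 1-Lipschitz, and it sends $x+\xi$ to $x$ exactly when $\xi\in\partial\phi(x)$. We define the Borel measures
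$$\mu_\phi(A)=|\operatorname{prox}_\phi^{-1}(A)|,\qquad \mu=\frac1q\sum_{p=1}^q\mu_{\phi_p}.$$

**Lemma 3.1.** *Let $\phi,\psi$ be convex and 1-Lipschitz.*

*(i) $|B(0,R)|\le|\partial\phi(B(a,R))+B(0,R)|\le\mu_\phi(B(a,3R))\le|B(0,3R+1)|$.*

*(ii) If $|\phi-\psi|\le R^2/5$ on $B(a,2R)$, then $\mu_\phi(B(a,R))\le\mu_\psi(B(a,2R))$.*

*Proof.* (i) The first inequality is clear, and the last holds because subgradients have norm at most 1. Let $x\in B(a,R)$, $\xi\in\partial\phi(x)$ and $|\zeta|\le R$. The point $a+\xi+\zeta$ is within $2R$ of $x+\xi$. Its image under $\operatorname{prox}_\phi$ therefore lies in $B(a,3R)$.

(ii) Let $x=\operatorname{prox}_\phi(\eta)\in B(a,R)$. On the sphere of radius $R$ around $x$, the function $\phi+\frac12|\cdot-\eta|^2$ exceeds its value at $x$ by at least $R^2/2$. With $\psi$ in place of $\phi$, the excess is still positive. By convexity, $\operatorname{prox}_\psi(\eta)\in B(x,R)$. □

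### 3.2 Approximating the patches over a cube: local Sandwiching

All cubes in $H$ are parallel to fixed orthonormal axes. As in ordinary Sandwiching, we take the weight from a facet of the inner approximation. We add linear side constraints that confine the step to a cube.

**Algorithm 1** Refine$(Q,\delta)$

**Require:** a cube $Q\subset H$, an accuracy $\delta>0$

For every patch $p$, while there is an $\hat x\in Q$ with $g_p(\hat x)>\delta$:

1. Choose an affine function $\bar\ell\le\overline\phi_p$ with $\bar\ell(\hat x)=\overline\phi_p(\hat x)$. Let $\xi$ be its gradient.
2. Minimize $s(z)=\min\{y-\xi^Tx:\ x\in Q,\ x+ye\ge z\}$ over $P_p$. Update $I_p$ and $O_p$.

Here $y-\xi^Tx$ is the weighted sum with weight $e/d-\xi$. The function $s$ is finite, convex and nondecreasing, and it satisfies $s(z+te)=s(z)+t$.

Let $(z,w)$ be the answer, and let $z'=x'+y'e$ attain the minimum in the definition of $s(z)$. Then $y'=\phi_p(x')$, and $\overline\phi_p(x')=\phi_p(x')$ after the update. We have $w\ge0$ and $w^Te=1$. From $z'\ge z$ and $s(z')\le s(z)$ we obtain $w^Tz'=w^Tz$. The new cut is therefore an affine function $\ell\le\phi_p$ with $\ell(x')=\phi_p(x')$.

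For $x\in Q$, the subgradient inequality gives $\ell(x)-\xi^Tx\ge s(x+\ell(x)e)\ge s(z)$. With $\beta=\bar\ell(x')-\phi_p(x')$, this reads
$$\ell\ge\bar\ell-\beta\ \text{ on }Q,\qquad\text{with equality at }x'. \tag{3.1}$$

We count the steps with the following lemma. It uses the classical bound $|S|\,|S^\circ|\ge c$ for a convex body $S$ with the origin in its interior and its polar $S^\circ$, see Lemma 5 of Arya et al. (2023).

**Lemma 3.2.** *Let $\phi$ be convex on $H$ and let $D>0$. Let $\ell_1,\dots,\ell_N\le\phi$ be affine, and let $x_1,\dots,x_N\in B(a,\rho)$ satisfy*
$$\ell_j(x_j)\ge D+\max\{\phi(x_j)-2D,\ \ell_1(x_j),\dots,\ell_{j-1}(x_j)\}.$$
*Then $N\le C(\rho/D)^{m/2}\,|\partial\phi(B(a,3\rho))+B(0,6D/\rho)|^{1/2}$.*

*Proof.* After translating and scaling, we may assume $a=0$ and $\rho=D=1$. Set
$$F=\phi+|x|^2,\qquad F_j=\max\{\phi-2,\ell_1,\dots,\ell_j\}+|x|^2.$$
Then $F-2=F_0\le F_1\le\dots\le F_N\le F$. We show that every step raises $F_j$ on a set $A_j$ and lowers the convex conjugate $F_j^*$ on a set $T_j$.

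Fix $j$. The function $\Lambda=\ell_j+|x|^2-|x-x_j|^2$ is affine. Let $\xi$ be its gradient. We have
$$F_j\ge\Lambda+|x-x_j|^2,\qquad F_{j-1}(x_j)\le\Lambda(x_j)-1,\qquad \Lambda(x_j)\ge F(x_j)-1 .$$
The set $S=\{v:(F_{j-1}-\Lambda)(x_j+v)\le0\}$ is convex and has the origin in its interior. It lies in $B(0,\sqrt2)$ because $F_{j-1}\ge F_j-2$. Define
$$A_j=x_j+\tfrac12S,\qquad T_j=\xi+\tfrac12S^\circ .$$
Then $|A_j||T_j|\ge c$ and $A_j\subset B(0,2)$. By convexity, $F_{j-1}\le\Lambda-\frac12\le F_j-\frac12$ on $A_j$.

Let $\|v\|$ be the gauge of $S$. Convexity also gives $(F_{j-1}-\Lambda)(x_j+v)\ge\|v\|-1$ whenever $\|v\|\ge1$. Hence, for all $v$,
$$(F_j-\Lambda)(x_j+v)\ge\max\{0,\|v\|-1\}\ge\tfrac12\|v\|-\tfrac12 .$$
For $\eta\in T_j$ we have $(\eta-\xi)^Tv\le\frac12\|v\|$, and so
$$F_j(x_j+v)\ge\Lambda(x_j)+\eta^Tv-\tfrac12\qquad\text{for all }v. \tag{3.2}$$
Consequently $F_j^*(\eta)\le\eta^Tx_j-\Lambda(x_j)+\frac12\le F_{j-1}^*(\eta)-\frac12$.

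To locate $T_j$, let $x'$ minimize $F(x)-\eta^Tx$. By (3.2), the value of this function at $x_j$ exceeds its minimum by at most $3/2$. Strong convexity gives $|x'-x_j|^2\le3/2$, so $|x'|\le3$. Since $\eta\in\partial\phi(x')+2x'$, we obtain
$$T_j\subset\Omega:=\partial\phi(B(0,3))+B(0,6).$$

Both $F_N-F_0$ and $F_0^*-F_N^*$ are at most 2. Every point therefore lies in at most four of the sets $A_j$ and in at most four of the sets $T_j$. The Cauchy–Schwarz inequality yields
$$cN\le\sum_j\sqrt{|A_j||T_j|}\le4\sqrt{|B(0,2)|\,|\Omega|}.\qquad\square$$

**Lemma 3.3.** *Let $Q\subset B(a,\rho)$. Then Refine$(Q,\delta)$ solves at most*
$$Cq\,(1+\rho/\delta)^{m/2} \tag{3.3}$$
*scalarizations. If $\rho\le r$ and $\delta\le\rho r$, it solves at most*
$$Cq\,(\rho/\delta)^{m/2}\,\mu(B(a,9r))^{1/2}. \tag{3.4}$$

*Proof.* Fix a patch $p$ and put $D=\delta/2$. We index the quantities in (3.1) by the step number $j$ and distinguish two kinds of steps.

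If $\beta_j<D$, then $\ell_j(\hat x_j)>\overline\phi_p(\hat x_j)-D$, where $\overline\phi_p$ is taken before the step. The gap at $\hat x_j$ exceeds $2D$, and all earlier cuts lie below $\underline\phi_p$. These steps thus satisfy the hypothesis of lemma 3.2 at the points $\hat x_j$.

We sort the steps with $\beta_j\ge D$ by the face of $Q$ whose relative interior contains $x_j'$. There are at most $3^m$ faces. By (3.1), the affine function $\ell_j-\bar\ell_j+\beta_j$ is nonnegative on $Q$ and vanishes at $x_j'$, so it vanishes on that face. For two such steps $i<j$ with the same face, we obtain
$$\ell_j(x_i')=\bar\ell_j(x_i')-\beta_j\le\phi_p(x_i')-D=\ell_i(x_i')-D .$$
In reverse order, the steps belonging to one face therefore satisfy the hypothesis of lemma 3.2 at the points $x_j'$.

The number of steps on patch $p$ is thus at most
$$C(\rho/\delta)^{m/2}\,|\partial\phi_p(B(a,3\rho))+B(0,3\delta/\rho)|^{1/2}.$$
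Subgradients have norm at most 1, which gives (3.3). Lemma 3.1(i) with $R=3r$, together with the Cauchy–Schwarz inequality over $p$, gives (3.4). □

### 3.3 Bounding the restricted region

**Lemma 3.4.** *Let $x^*=\pi z^*$. There is a constant $C_1$ such that, at every interactive step,*
$$|o-z^*|^\gamma\le C_1\big(g(\pi o)+g(x^*)\big)\ \text{ for } o\in\mathcal C,\qquad \max_{o\in\mathcal R}|o-z^*|\le C_1\max_{o\in\mathcal C}|o-z^*|.$$

*Proof.* Applying (2.1) to $z^*$ gives $\min_{\mathbf I}U\le U(z^*)+Cg(x^*)$. For $o\in\mathcal C$, choose $z$ as in (2.1). By (2.2),
$$c|z-z^*|^\gamma\le U(z)-U(z^*)\le C\big(g(\pi o)+g(x^*)\big).$$
The first claim follows because $|z-o|\le\sqrt d\,g(\pi o)$ and $g\le1$.

Let $\Delta=\max_{\mathcal C}|o-z^*|$, so that $|u-z^*|\le\sqrt d\,\Delta$. A point $o\in\mathcal R\setminus\mathcal C$ satisfies $o\le u$ and $U(o)>U(z^*)$. By (V1),
$$\kappa|u-o|\le U(u)-U(z^*)\le\kappa^{-1}|u-z^*|.$$
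This proves the second claim. □

### 3.4 Algorithm scheme

Fix a cube $Q_0\supset\pi Z$ and put $\Gamma=\max\{\gamma,2\}$. For a cube $Q$ with centre $a_Q$ and circumradius $r_Q$, we write $B_Q(k)=B(a_Q,kr_Q)$. Let $Q^+$ be the cube circumscribed about $B_Q(40)$.

The constant $c_0=c_0(d,\gamma,\kappa)>0$ is chosen so small that $c_0r_{Q_0}^{\Gamma-2}\le1$ and that the proof of lemma 4.3 applies.

**Algorithm 2** Patch approximation with one interactive step

**Require:** a threshold $\tau\in(0,1]$, a target accuracy $\epsilon$

1. Solve one weighted sum on every patch. Start a list with the cube $Q_0$.
2. While the list is not empty, remove a cube $Q$ and *process* it:
   - Call Refine$(Q^+,c_0r_Q^\Gamma)$.
   - From the inner approximations, compute $M(Q)=r_Q^m\cdot\frac1q\sum_p\mu_{\overline\phi_p}(B_Q(20))$.
   - If $M(Q)>\tau$, add the $2^m$ dyadic children of $Q$ to the list. Otherwise $Q$ is a *leaf*.
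3. Show $\mathbf I$ and $\mathbf O$ to the decision maker and obtain the restrictors.
4. Call Refine$(Q^*,\epsilon)$ for a smallest cube $Q^*$ containing $\pi\mathcal R$.

On termination, $E\le\epsilon$.

## 4 Convergence properties

We begin with the rates that follow from uniform refinement. Throughout, $n\ge q$.

**Theorem 4.1.** *Under (V1) and (V2), $n$ scalarizations suffice to guarantee $E\le C(q/n)^{\alpha/m}$*

*(a) with $\alpha=2$ and no interaction;*

*(b) with $\alpha=2+2/\gamma$, one interactive step and a patchwise first stage;*

*(c) with $\alpha=2+2/(\gamma-1)$ and $O(1+\log(n/q))$ interactive steps, if $\gamma>1$.*

*For $\gamma=1$, error $\epsilon\le1/2$ can be reached with $O(\log(1/\epsilon))$ interactive steps and $O(q\log(1/\epsilon))$ scalarizations.*

*Proof.* Let $\delta\le1$. By (3.3), Refine$(Q_0,\delta)$ costs at most $Cq\delta^{-m/2}$. This proves (a).

This call is patchwise. If it is followed by an interactive step, lemma 3.4 shows that $\mathcal R$ has diameter at most $C\delta^{1/\gamma}$. Refining over a smallest cube containing $\pi\mathcal R$ to accuracy $\delta^{1+1/\gamma}$ then costs at most $Cq\delta^{-m/2}$ as well. This proves (b).

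For (c), in round $j=1,2,\dots$ we ask for restrictors and refine over a smallest cube containing $\pi\mathcal R$ to accuracy $2^{-j}$. The sets $\mathcal C$ decrease and satisfy $\mathcal C\subset\mathcal R$. Hence $g\le2^{1-j}$ on $\pi\mathcal C$ at the start of round $j$. By lemma 3.4 and (3.3), this round costs at most $Cq\,2^{j(1-1/\gamma)m/2}$. Summing up to $j=\lceil\log_2(1/\epsilon)\rceil$ proves the remaining claims. □

We now analyse the two stages of algorithm 2.

**Lemma 4.2.** *Steps 1 and 2 solve at most $Cq\,\tau^{-(\Gamma-1)/2}$ scalarizations. Every leaf $Q$ satisfies*
$$r_Q^m\,\mu(B_Q(10))\le\tau,\qquad c\tau^{1/m}\le r_Q\le C\tau^{1/(2m)}. \tag{4.1}$$

*Proof.* When $M(Q)$ is computed, $|\overline\phi_p-\phi_p|\le r_Q^2$ on $B_Q(40)$. Lemma 3.1(ii) gives
$$r_Q^m\mu(B_Q(10))\le M(Q)\le r_Q^m\mu(B_Q(40)).$$
This proves the first inequality in (4.1). With lemma 3.1(i), it also gives $r_Q^{2m}\le C\tau$ for a leaf.

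Put $k=360\sqrt m$. A processed cube $Q\ne Q_0$ has a parent $\hat Q$ with $M(\hat Q)>\tau$ and $B_{\hat Q}(40)\subset B_Q(k)$. Hence
$$r_Q^m\,\mu(B_Q(k))\ge2^{-m}\tau. \tag{4.2}$$
By lemma 3.1(i), $\mu(B_Q(k))\le C$. Thus $r_Q^m\ge c\tau$ for all processed cubes. This completes the proof of (4.1) and shows that step 2 terminates.

Step 1 and the processing of $Q_0$ cost at most $Cq$. For any other cube, (3.4) with $\rho=r=40\sqrt m\,r_Q$ bounds the cost by
$$Cq\,r_Q^{(1-\Gamma)m/2}\mu(B_Q(k))^{1/2}\le Cq\,\tau^{-(\Gamma-2)/2}\,r_Q^{-m/2}\mu(B_Q(k))^{1/2}.$$
It remains to show that the terms $r_Q^{-m/2}\mu(B_Q(k))^{1/2}$ sum to at most $C\tau^{-1/2}$.

Extend the dyadic grids of $Q_0$ to all of $H$, using half-open cubes. Among the grid cubes of the same size as $Q$ that meet $B_Q(k)$, let $Q'$ have the largest measure $\mu$. Then $\mu(Q')\ge c\mu(B_Q(k))$. By (4.2),
$$v(Q'):=r_{Q'}^m\,\mu(Q')\ge c\tau .$$
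Each grid cube is chosen at most $C$ times, and all chosen cubes lie in a fixed bounded set $Y$. Summing over the chosen cubes, we obtain
$$\sum_Qr_Q^{-m/2}\mu(B_Q(k))^{1/2}\le C\sum_{Q'}\frac{\mu(Q')}{v(Q')^{1/2}}=C\int_Y\ \sum_{Q'\ni x}v(Q')^{-1/2}\,d\mu(x).$$
The grid cubes containing $x$ are nested, and $v$ grows by a factor of at least $2^m$ from each to the next larger one. The inner sum is therefore at most $C\tau^{-1/2}$. Since $\mu(Y)\le C$, the claim follows. □

**Lemma 4.3.** *For $\tau$ below a positive constant, step 4 solves at most*
$$Cq\left(\tau^{-1/2}+\epsilon^{-m/2}\,\tau^{(1+\Gamma/\gamma)/4}\right)$$
*scalarizations.*

*Proof.* Let $Q$ be a leaf containing $x^*$ and put $r=r_Q$. By (4.1), we may assume $r\le1$. We first show that
$$g(x)\le c_0\max\{r,\,2|x-x^*|\}^\Gamma\qquad\text{for all }x\in Q_0 .$$
The cube $Q$ and all its ancestors have been processed. Among them, take the smallest cube $\hat Q$ with $r_{\hat Q}\ge|x-x^*|$, or take $\hat Q=Q_0$ if there is none. Then $x\in\hat Q^+$ and $r_{\hat Q}\le\max\{r,2|x-x^*|\}$, which gives the bound.

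Let $o\in\mathcal C$ and $\Delta=|o-z^*|$. Lemma 3.4 gives
$$\Delta^\gamma\le2C_1c_0\max\{r,2\Delta\}^\Gamma.$$
Since $\Delta\le\sqrt d$ and $\Gamma\ge\gamma$, the case $2\Delta\ge r$ is impossible when $c_0$ is small. Hence $\Delta\le(2C_1c_0)^{1/\gamma}r^{\Gamma/\gamma}$. By the second part of lemma 3.4, a small enough $c_0$ ensures
$$Q^*\subset B(x^*,\rho),\qquad \rho:=r^{\Gamma/\gamma}\le r .$$

If $\epsilon>\rho r$, then (3.3) and (4.1) bound the cost by $Cqr^{-m/2}\le Cq\tau^{-1/2}$. Otherwise we use (3.4). As $B(x^*,9r)\subset B_Q(10)$, the cost is at most
$$Cq\,\epsilon^{-m/2}\tau^{1/2}(\rho/r)^{m/2}.$$
By (4.1), $(\rho/r)^{m/2}\le C\tau^{(\Gamma/\gamma-1)/4}$. □

**Theorem 4.4.** *Under (V1) and (V2), one interactive step and $n\ge q$ scalarizations suffice to guarantee*
$$E\le C(q/n)^{\alpha/m},\qquad\alpha=\min\{3+2/\gamma,\ 2+2/(\gamma-1)\}.$$

*Proof.* For a large number $\nu$, run algorithm 2 with $\tau=\nu^{-2/(\Gamma-1)}$ and $\epsilon=\nu^{-\alpha/m}$. By lemma 4.2, the first stage costs at most $Cq\nu$. The first term in lemma 4.3 satisfies $\tau^{-1/2}\le\nu$.

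For $\gamma\le2$ we have $\alpha=3+2/\gamma$, and the second term equals $\nu^{\alpha/2-1/2-1/\gamma}=\nu$. For $\gamma\ge2$ we have $\alpha=2+2/(\gamma-1)$, and it equals $\nu^{\alpha/2-1/(\gamma-1)}=\nu$.

The total cost is at most $Cq\nu$, so we take $\nu=n/(Cq)$. If $n/q$ is bounded by a constant, the trivial bound $E\le1$ suffices. □

## 5 Examples showing that the rates are optimal

**Theorem 5.1.** *Let $d\ge2$ and $\gamma\ge1$. There are $\kappa_0,c>0$, depending only on $d$ and $\gamma$, with the following property. Let $\kappa\le\kappa_0$, $n\ge q$ and $\theta=(q/n)^{1/m}$. For every deterministic algorithm with at most $n$ scalarizations there are $q$ patches, a value function satisfying (V1) and (V2), and valid answers such that:*

*(a) $E\ge c\theta^2$, if there is no interaction;*

*(b) $E\ge c\theta^{2+2/\gamma}$, if $q\ge2$, there is one interactive step, and the first stage is patchwise;*

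*(c) $L\ge c\theta^{3+2/\gamma}$, if $\gamma\le2$ and there is one interactive step, even if $U$ is convex and the whole set $\mathcal C$ is revealed;*

*(d) $L\ge c\theta^{2+2/(\gamma-1)}$, if $\gamma>1$, for any number of interactive steps and even if $U$ is known in advance.*

Since $L\le CE$, parts (c) and (d) together match theorem 4.4. With theorem 4.1, this proves all entries of the table in section 1.

In this section, constants depend only on $d$ and $\gamma$. Let $B_0=B(0,1/4)\subset H$. For a ball $B\subset B_0$ and a convex function $\phi:B\to[1/4,3/4]$, define the patch
$$P(\phi,B)=\{x+ye:\ x\in B,\ \phi(x)\le y\le3/4\}\subset Z,\qquad P(\phi)=P(\phi,B_0).$$

We call a function on $\pi Z$ *flat* if it is $1/(2d)$-Lipschitz. If $\psi$ is flat, then $y+\psi(x)$ satisfies (V1) with $\kappa=1/(2d)$. The examples contain a factor $\sigma\in(0,1/25]$. We fix it so small that all heights over $B_0$ lie in $[1/4,3/4]$ and that the height functions and the $x$-dependent parts of the value functions are flat.

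In each example, the union of the patches is the region over $B_0$ between the graph of a flat function and the level $y=3/4$. This graph is the Pareto front, and $\mathbf I$ lies on or above the graph. Distances on the front are at most twice the distances of the projections, so (V2) can be checked in terms of $x$. If a point of $\mathcal R$ lies $\epsilon$ below the front in the $y$-coordinate, then $E\ge\epsilon$.

Every ball of radius $\rho$ contains in its interior more than $3n/q$ disjoint balls of radius $c\rho\theta$. If a patch has received at most $3n/q$ answers, one of these balls contains the projection of none of them. We call such a ball *free* for the patch.

**Lemma 5.2.** *Let $B(a,R)$ lie in the interior of $B$ and be free for $P(\phi,B)$.*

*(i) If $\tilde\phi$ is convex and agrees with $\phi$ outside $B(a,R)$, then all answers are also valid for $P(\tilde\phi,B)$.*

*(ii) If $\phi$ is quadratic with Hessian $b\cdot\mathrm{Id}$ on $B(a,R)$, then (i) applies to*
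$$\tilde\phi(x)=\phi(x)-\tfrac b2\,(R-|x-a|)_+^2 .$$
*In particular, the point $a+(\phi(a)-bR^2/2)e$ lies in the outer approximation.*

*Proof.* (i) The two patches coincide near each returned point $z$. Thus $z$ is a local, and hence a global, minimizer of the linear function given by $w$ on the new patch.

(ii) On $B(a,R)$, the function $\tilde\phi$ is the sum of an affine function and $bR|x-a|$. The subtracted term and its gradient vanish on the boundary sphere. Hence $\tilde\phi$ is convex along every line. □

We call the modification in (ii) a *spike* of depth $bR^2/2$. The proof of (i) uses only that local minimizers of convex problems are global. It therefore also covers scalarizations with hard objective bounds, if an infeasible problem is answered by a point of the patch closest to the admissible region.

### No interaction

Let $\phi_0=\frac12+\frac\sigma2|x|^2$. Take $q$ copies of $P(\phi_0)$ and $U=y-\phi_0(x)+\sigma|x|^\gamma$. Some patch receives at most $n/q$ answers and has a free ball of radius $c\theta$. Lemma 5.2(ii) gives $E\ge c\theta^2$, which is part (a). □

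### A small curved patch on a large one

For part (b), we place a small patch where the first stage leaves the large patch inaccurate. Identical patches are given identical answers.

Let $x_1,x_2,\dots$ be the projections of the first $\lfloor2n/q\rfloor$ answers produced by the patchwise rule on $P(\phi_0)$. Put $R=c\theta\le1/16$ and $\rho=R^{2/\gamma}/16$. Let $v_i$ be the projection of the $i$-th unit vector, so that $|v_i|=\sqrt{1-1/d}$.

For small $c$, the balls $B(x_j-\rho v_i,R)$ have less total volume than $B(0,1/16)$. Choose $a\in B(0,1/16)$ outside all of them. Then none of the $d$ balls $B(a+\rho v_i,R)$ contains a point $x_j$. Define
$$\phi=\phi_0-\frac\sigma\rho\Big(\frac{\rho^2}{100}-|x-a|^2\Big)_+,\qquad U=y-\phi(x)+\frac\sigma2|x-a|^\gamma .$$
We take $\lceil q/2\rceil$ copies of $P(\phi_0)$ and $\lfloor q/2\rfloor$ copies of $P(\phi,B)$, where $B=B(a,\rho/10)$. The front is the graph of $\phi$, and (V2) holds with $\pi z^*=a$ and $U(z^*)=0$.

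At the interactive step, some copy of $P(\phi_0)$ has received at most $2n/q$ answers. By lemma 5.2(ii), $\mathbf O$ contains the points
$$o^i=a+\rho v_i+\big(\phi_0(a+\rho v_i)-\sigma R^2/2\big)e,\qquad i=1,\dots,d.$$
They satisfy $U(o^i)\le\frac\sigma2(\rho^\gamma-R^2)\le0$, so they belong to $\mathcal C$. Using $R^2\le16\rho$, we obtain
$$u_i\ge o^i_i\ge a_i+\phi_0(a)+\rho/2-9\sigma\rho .$$
A front point $z$ over $B$ has $z_i\le a_i+\phi_0(a)+\rho/10+\sigma\rho\le u_i$. The restrictors thus retain the whole front over $B$.

At termination, some copy of $P(\phi,B)$ has received at most $3n/q$ answers. It has a free ball of radius $c\rho\theta$, on which the Hessian is $b\cdot\mathrm{Id}$ with $b\ge2\sigma/\rho$. Lemma 5.2(ii) yields a point of $\mathcal R$ that lies at least $c\rho\theta^2$ below the front. Hence $E\ge c\theta^{2+2/\gamma}$. □

### Curvature hidden from the first stage

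For part (c), let $\gamma\le2$. We hide a rounded corner from the first stage and a spike from the second stage. We write
$$h_\rho(t)=\begin{cases}t^2/(2\rho),&0\le t\le\rho,\\ t-\rho/2,&t\ge\rho.\end{cases}$$

*The patches.* Answer the first stage as if all patches were $P(\phi_0)$. Among more than $3n/q$ disjoint balls of radius $R=c\theta\le1$ inside $B_0$, one ball $B(a_0,R)$ contains at most $q/3$ projected answers. It is free for at least $q/2$ patches, which we call *untouched*.

Let $\ell_0$ be the tangent of $\phi_0$ at $a_0$. Put $t=|x-a_0|$, $\eta=\sigma R^2$ and $\rho=R^{2/\gamma}/200$, so that $\rho\le R/200$ and $\rho^\gamma\le R^2/200$. Define
$$\phi_1=\ell_0+\sigma G(t),\qquad G(t)=\begin{cases}R\,h_\rho(t)+R\rho/2-R^2/2,&t\le R,\\ t^2/2,&t\ge R.\end{cases}$$
The function $G$ is convex and increasing, with $G(t)\le t^2/2$. Thus $\phi_1\le\phi_0$ is convex and agrees with $\phi_0$ outside $B(a_0,R)$. On $B(a_0,\rho)$, its Hessian is $(\sigma R/\rho)\,\mathrm{Id}$. By lemma 5.2(i), we may replace all untouched patches by $P(\phi_1)$.

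*The value functions.* For $a\in B(a_0,\rho)$, let $\ell_a$ be the tangent of $\phi_1$ at $a$. Define
$$W=y-\ell_0(x)+18\sigma t^\gamma,\qquad V_a=y-\ell_a(x)+\sigma|x-a|^\gamma-\tfrac34\eta,\qquad U_a=\max\{W,\tfrac12V_a\}.$$
Each $U_a$ is convex and satisfies (V1) with $\kappa=1/(4d)$.

We claim that $V_a\le W$. Let $s=|x-a|$. The affine function $\ell_a-\ell_0$ is at least $-\eta/2$ at $a$, and its gradient has norm at most $\sigma R$. Hence $\ell_0-\ell_a\le\eta/2+\sigma Rs$. Considering the ranges $s\le R/8$, $R/8\le s\le1$ and $s\ge1$ shows that $Rs\le R^2/8+8s^\gamma$. Also $s^\gamma\le2t^\gamma+2\rho^\gamma$. Together these give
$$V_a-W\le-\eta/8+18\sigma\rho^\gamma\le0 .$$

The inner approximation shown to the decision maker lies above $\ell_0$. On it we have $W\ge0$, and therefore $U_a=W$. Moreover, $\{U_a\le\lambda\}=\{W\le\lambda\}$ for every $\lambda\ge0$. The set $\mathcal C$ and the restrictors are thus the same for all $a$.

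*The second stage.* Run the second stage with these restrictors. Some untouched patch receives at most $2n/q$ further answers, so it has a free ball $B(a,c\rho\theta)\subset B(a_0,\rho)$. We add a spike there, of depth
$$\epsilon=c\,R\rho\,\theta^2\ge c\,\theta^{3+2/\gamma},$$
and let the value function be $U_a$. By lemma 5.2, the entire run is valid for this instance.

Let $z^*=a+(\phi_1(a)-\epsilon)e$ be the tip of the spike. We have $V_a(z^*)=-\frac34\eta-\epsilon$ and
$$W(z^*)\le\sigma G(\rho)+18\sigma\rho^\gamma-\epsilon\le-\tfrac12\eta+\tfrac{19}{200}\eta-\epsilon\le\tfrac12V_a(z^*).$$
Hence $U_a(z^*)=-\frac38\eta-\frac12\epsilon$. The front lies above $\ell_a-\epsilon$. On the front we therefore have
$$U_a\ge\tfrac12V_a\ge U_a(z^*)+\tfrac\sigma2|x-a|^\gamma,$$
which proves (V2).

All computed points lie in $P(\phi_1)$, and hence above $\ell_a$. Thus $U_a\ge-\frac38\eta$ on $\mathbf I$, and $L\ge\epsilon/2$. □

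### A known value function

For part (d), let $\gamma>1$ and $\rho=\theta^{2/(\gamma-1)}/8$. Define
$$\phi=\tfrac12+\sigma h_\rho(|x|),\qquad U=y-\phi(x)+\sigma(|x|-\rho)_+^\gamma .$$
Give $U$ to the algorithm, and answer its at most $n$ scalarizations as if all patches were $P(\phi)$. Interactive steps carry no further information, since the restrictors are determined by $U$, $\mathbf I$ and $\mathbf O$.

Some patch has a free ball $B(a,R)\subset B(0,\rho)$ with $R=c\rho\theta$. The Hessian there is $(\sigma/\rho)\,\mathrm{Id}$. We add a spike with tip $z^*$ and depth
$$\epsilon=\frac{\sigma R^2}{2\rho}=c\rho\theta^2 .$$
Then $\epsilon$ is a constant multiple of both $\rho^\gamma$ and $\theta^{2+2/(\gamma-1)}$, and $U(z^*)=-\epsilon$.

At a point $z$ of the new front with $t=|x-a|$, we have
$$U(z)-U(z^*)\ge\epsilon\min\{1,t/R\}+\sigma(t-2\rho)_+^\gamma .$$
For $t\le4\rho$, the first term is at least $\epsilon\,(t/(4\rho))^\gamma\ge ct^\gamma$. For $t\ge4\rho$, the second term is at least $\sigma(t/2)^\gamma$. Hence (V2) holds for the modified instance, and the run is valid for it by lemma 5.2.

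All computed points lie in $P(\phi)$, so $U\ge0$ on $\mathbf I$. Therefore $L\ge\epsilon$. This completes the proof of theorem 5.1. □

## 6 Conclusion

We determined the worst-case convergence rate of patch approximation with one interactive step, in terms of both the number of scalarizations and the number of patches. For a decision maker with bounded trade-offs and quadratic growth, the step improves the error from $(q/n)^{2/(d-1)}$ to $(q/n)^{4/(d-1)}$. The $d$ numbers returned in this step are then as useful, in order of magnitude, as the entire value function. With two or more patches, this rate requires a first stage in which the patches influence each other's refinement.

The results concern deterministic algorithms and an idealized decision maker who also sees the outer approximation. The hard instances depend on $n$, and we do not count the polyhedral computations between scalarizations. For $\gamma<2$, we know the optimal rate with one step and, if $\gamma>1$, with arbitrarily many steps. The rate for a fixed number of two or more steps remains open in this range.
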